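\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A P\'olya--Schoenberg Theorem for Free Additive Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contour-integral algorithms for free convolution represent a compactly supported measure by a map of the unit disk, namely its Cauchy transform composed with the Joukowski map. We prove that if two such maps are injective with convex range, then so is the map of the free additive convolution. The convolution then has a unimodal density. This covers all finite free sums of affine images of semicircle laws, uniform laws, and Marchenko--Pastur laws with parameter at most one. The main tool is a Hessian inequality between the Green function of a convex solid of revolution in $\R^4$ and its regular part. We also show that free multiplicative convolution does not preserve the convexity of the range of the T-transform.
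\end{abstract}

\section{Introduction}

A sum of independent random variables with unimodal densities need not be unimodal. The classical remedy is log-concavity, which implies unimodality and is inherited by sums. One would like a condition that does the same for the spectra of sums of large random matrices, that is, for the free additive convolution $\mu_1\boxplus\mu_2$; see~\cite{MS} for background.

A candidate is suggested by the algorithm of Cortinovis and Ying~\cite{CY}. It composes the Cauchy transform of a measure on $[a,b]$ with the Joukowski map, assumes that the resulting function $\cG$ is injective on the unit disk, and integrates along curves in its range. The range determines the measure up to a translation, so free convolution acts on plane domains. The basic additive examples of~\cite{CY} are built from the semicircle, Marchenko--Pastur, and uniform laws, whose ranges are two disks and a strip. All three are convex, which leads us to ask:
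\begin{quote}
\emph{If the ranges of $\mu_1$ and $\mu_2$ are convex, is the range of $\mu_1\boxplus\mu_2$ convex?}
\end{quote}
With the Hadamard product of power series in place of $\boxplus$, this is the conjecture of P\'olya and Schoenberg~\cite{PS}, proved by Ruscheweyh and Sheil-Small~\cite{RS}. The Hadamard product is bilinear, whereas free convolution acts on the inverse maps. We have not found the free question in the literature.

\paragraph{Related literature.}
Olver and Nadakuditi~\cite{ON} proved that injectivity of the Cauchy transform passes to $\mu_1\boxplus\mu_2$ when one input has precise square-root decay and the other is a Jacobi measure. They described the new range by a sign condition, which we also use. Square-root edges for Jacobi-type inputs are established in~\cite{BES}. Franz, Hasebe, and Schlei{\ss}inger~\cite{FHS} relate the shape of the image of the upper half-plane to unimodality and to monotone selfdecomposability.

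Unimodality is known for freely selfdecomposable laws~\cite{HT}, for certain free L\'evy processes~\cite{HS}, and for the free convolution of a symmetric unimodal law with a semicircle law~\cite{HU}. On the other hand, every nondegenerate law of finite variance destroys the unimodality of some other law under $\boxplus$~\cite{HU}, so a condition on both summands is needed.

In potential theory, the convexity of the level sets of the Green function of a convex domain goes back to Gabriel~\cite{Ga}, and Borell~\cite{Bo} proved that a negative power of this function is convex. Our problem concerns a sum of Green functions of two different domains minus the Newtonian kernel, to which these results do not apply. We use the continuity method for convexity problems of~\cite{CF,SWYY} and the change of dimension familiar from axially symmetric potential theory~\cite{We}.

\paragraph{Contributions.}
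Our main result, Theorem~\ref{thm:main}, answers the question affirmatively for all compactly supported measures with convex range. It yields a class of unimodal laws that is closed under $\boxplus$ and requires no symmetry, smoothness, or infinite divisibility. The proof rests on the inequality
\[
u\,\nabla^2(1/u)\succ h\,\nabla^2(1/h),
\]
where $u=|w|^{-2}-h$ is the Green function of a convex solid of revolution in $\R^4$ with pole on the axis (Theorem~\ref{thm:hessian}). The multiplicative analogue of Theorem~\ref{thm:main} is false (Proposition~\ref{prop:mult}).

As a first step we treat ranges that are convex only in the vertical direction. These belong to the equilibrium measures of convex potentials, with corners and hard walls allowed. The free sum of two such measures is the equilibrium measure of a smooth, uniformly convex potential (Theorem~\ref{thm:vertical}). This statement is close to Pr\'ekopa's theorem~\cite{Pr} and to its large-matrix version by Jekel~\cite{Je}, which concerns multi-trace potentials with two-sided Hessian bounds. We expect that the convexity of the new potential could also be obtained along those lines. We give a direct proof, which supplies the boundary regularity needed for Theorem~\ref{thm:main}.

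\paragraph{Outline.}
Section~\ref{sec:prelim} introduces the ranges and their harmonic functions. Section~\ref{sec:add} proves the additive theorems, and Section~\ref{sec:mult} treats the multiplicative case. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. Two preliminary results are proved in Appendix~\ref{sec:app}.

\section{Preliminaries on ranges of Cauchy transforms}\label{sec:prelim}

Throughout, $\mu,\mu_1,\mu_2$ are compactly supported probability measures on $\R$ that are not point masses.

\paragraph{Notation.}
The smallest interval containing the support of $\mu$ is $[a,b]$. We write $\DD$ for the open unit disk, $\DD^+$ for its upper half, and $\widehat\CC$ for the Riemann sphere. We put $w=x+iy$ and $r=|w|$. For symmetric matrices, $A\succ B$ and $A\succeq B$ mean that $A-B$ is positive definite and positive semidefinite, respectively.

\subsection{Convex and vertically convex ranges}

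Let
\[
G(z)=\int\frac{\mathrm d\mu(s)}{z-s},\qquad
J(v)=\frac{b-a}{4}\Big(v+\frac1v\Big)+\frac{a+b}{2},\qquad
\cG(v)=G(J(v))=\sum_{n\ge1}g_nv^n .
\]
The function $\cG$ is holomorphic in $\DD$, its coefficients are real, and $g_1=4/(b-a)$.

\begin{definition}
The measure $\mu$ is \emph{invertible} if $\cG$ is injective on $\DD$, and its \emph{range} is then $D=\cG(\DD)$. It has \emph{convex range} if it is invertible and $D$ is convex. It has \emph{vertically convex range} if it is invertible and every vertical line meets $D$ in a connected or empty set.
\end{definition}

A range contains $0$ and is symmetric about the real axis. It may be unbounded. We use two classical criteria; see~\cite{Go,Ro}.

\begin{theorem}\label{thm:classical}
Let $\cG(v)=\sum_{n\ge1}g_nv^n$ be holomorphic in $\DD$, with real coefficients and $g_1>0$.
\begin{enumerate}
\item[(i)] $\cG$ is injective with convex image if and only if $\cG'\neq0$ and $\Re(1+v\cG''/\cG')>0$ in $\DD$.
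\item[(ii)] $\cG$ is injective with vertically convex image if and only if $\Im(v\cG')\ge0$ in $\DD^+$. In this case $\cG'/g_1$ is an average over $\theta$ of the functions $(1-2v\cos\theta+v^2)^{-1}$, with respect to a probability measure. In particular, $\cG'\ge g_1/4$ on $(-1,1)$.
\end{enumerate}
\end{theorem}

Every map as in (ii) comes from a measure. Indeed, choose $[a,b]$ of length $4/g_1$. Then $\cG\circ J^{-1}$ exchanges the two half-planes, is real on $\R\setminus[a,b]$, and behaves like $1/z$ at infinity. It is therefore the Cauchy transform of a probability measure on $[a,b]$. Its derivative is unbounded near $a$ and $b$, so both points lie in the support. In particular, every convex domain other than $\CC$ that contains $0$ and is symmetric about $\R$ is a range.

\subsection{Convex potentials}

A \emph{convex potential} is a convex, lower semicontinuous function $V:\R\to(-\infty,+\infty]$ that is finite on some open interval and tends to $+\infty$ at $\pm\infty$. Its \emph{equilibrium measure} is the probability measure $\nu$ that minimizes
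\[
\int V\,\mathrm d\nu-\iint\log|s-s'|\,\mathrm d\nu(s)\,\mathrm d\nu(s').
\]
This measure has finite logarithmic energy, and its support is a compact interval. Among compactly supported measures of finite energy it is characterized as follows. If $\Phi(z)=2\int\log|z-s|\,\mathrm d\nu(s)$, then for some constant $c$,
\begin{equation}\label{eq:EL}
V-\Phi\le c\ \text{ on the support},\qquad V-\Phi\ge c\ \text{ on $\R$ outside a set of capacity zero}.
\end{equation}
See~\cite[Theorems I.1.3, I.3.3, and IV.1.10]{ST}. The link with ranges is the relation $V'=2\Re G$ on the support.

\begin{proposition}\label{prop:potential}
A measure has vertically convex range if and only if it is the equilibrium measure of a convex potential. In particular, such a measure has no atoms.
\end{proposition}

The proof is in Appendix~\ref{sec:app}.

\subsection{The R-transform as a harmonic function of four variables}\label{sec:four}

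Let $\mu$ be invertible and let $K:D\to\widehat\CC\setminus[a,b]$ be the inverse of $G$. The R-transform $R(w)=K(w)-1/w$ is holomorphic in $D$. Free convolution adds R-transforms near the origin~\cite{MS}. Define
\[
h=\frac{\Im R}{y},\qquad u=-\frac{\Im K}{y}=\frac1{r^2}-h,\qquad q=r^2h,\qquad p=r^2u=1-q,\qquad k=-\frac{u_y}{y}.
\]
These functions extend across the real axis and are real analytic and even in $y$, except that $u$ and $k$ are singular at $0$. We also regard them as functions on the solid of revolution
\[
\Omega=\{(x,\mathbf y)\in\R\times\R^3:\ x+i|\mathbf y|\in D\},
\]
whose points we again call $w$. On such functions the Laplacian of $\R^4$ is $\partial_x^2+\partial_y^2+\frac2y\partial_y$. Since $yh$ is harmonic in the plane, $h$ is harmonic in $\Omega$, and $u$ is harmonic in $\Omega\setminus\{0\}$.

\begin{lemma}\label{lem:basic}
Let $\mu$ be invertible. Then:
\begin{enumerate}
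\item[(i)] $h>0$ in $D$, and $u>0$ in $D\setminus\{0\}$;
\item[(ii)] $xq_x>0$ and $xu_x<0$ at the real points of $D\setminus\{0\}$;
\item[(iii)] $u_x^2+k\,(y^2k-2u)>0$ in $D\setminus\{0\}$.
\end{enumerate}
\end{lemma}

Part (iii) is a form of the Schwarz--Pick inequality. The lemma is proved in Appendix~\ref{sec:app}.

To handle rough or unbounded ranges we use a deformation. Suppose that $\mu$ has vertically convex range, and put
\[
\cG^t(v)=\cG(tv)/t\quad(0<t<1),\qquad \cG^0(v)=g_1v .
\]
By Theorem~\ref{thm:classical}, $\cG^t$ belongs to a measure $\mu^t$ on $[a,b]$ with vertically convex range $D^t$. We mark all its associated objects with a superscript $t$. Since $\cG^t$ is injective for $|v|<1/t$, the domain $D^t$ is bounded by an analytic Jordan curve, and $K^t=J\circ(\cG^t)^{-1}$ extends across this curve. Moreover, $u^t=0$ on $\partial\Omega^t$, so $u^t$ is the Green function of $\Omega^t$. The formula for $K^t$ shows that $h^t$ and all its derivatives are jointly continuous in $(t,w)$ up to the boundary, for $0\le t<1$. As $t\to1$ they converge to those of $h$, locally uniformly in $\Omega$.

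If $D$ is convex, then $\partial D^t$ has positive curvature by Theorem~\ref{thm:classical}(i). Consequently $\Omega^t$ is convex and all principal curvatures of $\partial\Omega^t$ are positive.

\section{Convexity under free additive convolution}\label{sec:add}

In this section a subscript $j\in\{1,2\}$ refers to $\mu_j$, and $\mu_1\boxplus\mu_2$ has density $f$.

\begin{theorem}\label{thm:main}
If $\mu_1$ and $\mu_2$ have convex range, then so does $\mu_1\boxplus\mu_2$. Its range is bounded by an analytic curve of strictly positive curvature. Its support is an interval, and $f$ is unimodal, with exactly one critical point inside this interval.
\end{theorem}

\begin{theorem}\label{thm:vertical}
If $\mu_1$ and $\mu_2$ have vertically convex range, then so does $\mu=\mu_1\boxplus\mu_2$, and the following properties hold.
\begin{itemize}
\item The range of $\mu$ is
\begin{equation}\label{eq:range}
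D=\{w\in D_1\cap D_2:\ q_1(w)+q_2(w)<1\}.
\end{equation}
It is bounded by an analytic Jordan curve contained in $D_1\cap D_2$.
\item The series $\sum g_nv^n$ of $\mu$ has radius of convergence greater than one. On $[a,b]$ we have $f(s)=\psi(s)\sqrt{(s-a)(b-s)}$, with $\psi$ analytic and positive.
\item $\mu$ is the equilibrium measure of a potential $V\in C^\infty(\R)$ with $\inf V''>0$.
\end{itemize}
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item For a vertically convex range, $q$ increases away from the real axis.
\item This identifies the range of the free sum and proves Theorem~\ref{thm:vertical}.
\item For a convex range, $h$ satisfies a sharp gradient bound.
\item The gradient bound leads to a Hessian inequality, which proves Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Step 1: Monotonicity in the vertical direction}

\begin{proposition}\label{prop:mono}
If $\mu$ has vertically convex range, then $k>0$ and $q_y/y>0$ in $D\setminus\{0\}$, including the real points.
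\end{proposition}

\begin{proof}
Let $\mathcal L=\partial_x^2+\partial_y^2+\frac4y\partial_y$, the Laplacian of $\R^6$ on axially symmetric functions. The equation $u_{xx}+u_{yy}+\frac2yu_y=0$ and its $y$-derivative give
\[
\mathcal Lu=-2k,\qquad \mathcal Lk=0 .
\]
Near the origin, $k=2r^{-4}+O(1)$. On $\partial D^t$ we have $k^t\ge0$, because $u^t$ vanishes at each upper boundary point and is nonnegative just below it. The maximum principle in $\R^6$ gives $k^t>0$ in $D^t\setminus\{0\}$. Letting $t\to1$ and applying the strong maximum principle, we get $k>0$.

Now set
\[
Z_0=y^2k-2u,\qquad Z=Z_0+x^2k=q_y/y,\qquad
\widetilde Z=\begin{cases}Z&\text{where }xu_x<0,\\ Z_0&\text{elsewhere.}\end{cases}
\]
Then $Z_0\le\widetilde Z\le Z$, and $\widetilde Z$ is lower semicontinuous. Since $Z_0=-(yu)_y-u$ and $yu$ is harmonic in the plane,
\begin{equation}\label{eq:Z0}
(\partial_x^2+\partial_y^2)Z_0=-2k<0 .
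\end{equation}
From $Z=r^2k-2u$ we obtain
\[
\mathcal LZ=16k+4\,w\cdot\nabla k,\qquad
w\cdot\nabla Z=2r^2k+r^2\,w\cdot\nabla k-2xu_x+2y^2k .
\]
Eliminating $w\cdot\nabla k$ gives
\begin{equation}\label{eq:Z}
r^2\mathcal LZ-4\,w\cdot\nabla Z=8x\,(xk+u_x).
\end{equation}

\emph{Claim: $\widetilde Z$ has no local minimum in $D\setminus\{0\}$ with value at most $0$.}
At such a point $Z_0\le0$, so $u_x\ne0$ by Lemma~\ref{lem:basic}(iii). There are two cases.
\begin{itemize}
\item If $xu_x<0$, then $\widetilde Z=Z$ nearby, so the left side of~\eqref{eq:Z} is nonnegative at the point. But $u_x^2>-kZ_0\ge x^2k^2$, so the right side is negative.
\item If $xu_x\ge0$, then $\widetilde Z=Z_0$ in a neighborhood when $x\neq0$. When $x=0$, this equality holds in a closed half-neighborhood, and $\widetilde Z-Z_0=O(x^2)$. In either situation $\nabla Z_0=0$, and the Hessian form of $Z_0$ is nonnegative on a half-plane, hence everywhere. This contradicts~\eqref{eq:Z0}.
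\end{itemize}
The claim is proved, and it applies to $\mu^t$ as well.

As $w\to0$, we have $Z=2h+r^2h_y/y\to2h(0)>0$. At points near $0$ where $xu_x\ge0$, the identity $u_x=-2xr^{-4}-h_x$ forces $x=O(r^4)$, so $x^2k\to0$ along these points. Hence $\widetilde Z\to2h(0)$. The same holds for $\mu^t$. On $\partial D^t$ we have $\widetilde Z^t\ge y^2k^t\ge0$. By the claim, $\widetilde Z^t\ge0$ in $D^t\setminus\{0\}$.

Let $t\to1$. Then $\widetilde Z^t\to\widetilde Z$ at every point with $u_x\ne0$, while $Z_0>0$ at the remaining points by Lemma~\ref{lem:basic}(iii). Thus $\widetilde Z\ge0$. Using the claim once more, we conclude that $Z\ge\widetilde Z>0$.
\end{proof}

\subsection{Step 2: The range of the free sum}

\begin{lemma}\label{lem:boundary}
If $\mu$ has vertically convex range, then $q(w)\to1$ as $w\in D$ tends to a point of $\partial D\cup\{\infty\}$.
\end{lemma}

\begin{proof}
We show that $p=r^2u\to0$. At a nonreal boundary point this holds because $K(w)$ approaches $[a,b]$.

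By vertical convexity, a real boundary point is an endpoint of $D\cap\R$. Write $x=\cG(v)$ with $v\to\pm1$. Since $k>0$, Theorem~\ref{thm:classical}(ii) gives
\[
u(x+iy)\le u(x)=|J'(v)|/\cG'(v)\le4|J'(v)|/g_1\to0 .
\]

For the point at infinity, let $\varepsilon(\delta)$ be the supremum of the $\mu$-masses of intervals of length $2\delta$. As $\mu$ has no atoms, $\varepsilon(\delta)\to0$ when $\delta\to0$. With $z=K(w)$ we have $1/u=\int|z-s|^{-2}\mathrm d\mu(s)$. Splitting the integral for $w=G(z)$ at $|z-s|=\delta$ and using the Cauchy--Schwarz inequality, we get $r\le\delta^{-1}+(\varepsilon(\delta)/u)^{1/2}$. Since $u\le r^{-2}$, it follows that $\sqrt p\le(\delta r)^{-1}+\varepsilon(\delta)^{1/2}$. Let $r\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertical}]
Define $D$ by~\eqref{eq:range} and put $q=q_1+q_2$. By Lemma~\ref{lem:boundary}, and because $q_j>0$ away from $0$, the closure of $D$ is a compact subset of $D_1\cap D_2$. By Proposition~\ref{prop:mono} and Lemma~\ref{lem:basic}(ii), the set $D$ is vertically convex, $D\cap\R$ is an interval containing $0$, and $\nabla q\ne0$ on $\partial D$. Hence $\partial D$ is an analytic Jordan curve.

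The function $K=K_1+K_2-1/w$ is meromorphic near $\overline D$, with a single simple pole at $0$, and
\[
\Im K=-y\,(1-q)/r^2 .
\]
So $K(\partial D)$ is a real interval, which we call $[a,b]$. By the argument principle, $K$ takes each value outside $[a,b]$ exactly once in $D$. It takes no value of $[a,b]$ in $D$. Indeed, suppose that $K(w)=K(w')$ with $w\in D$ and $w'\in\partial D$. Nonreal points of $D$ near $w'$ have nonreal images, and by the open mapping theorem these values would be taken a second time near $w$.

Thus $K$ maps $D$ conformally onto $\widehat\CC\setminus[a,b]$. By the additivity of the R-transform, its inverse agrees with the Cauchy transform $G$ of $\mu$ near infinity, and hence everywhere. Since $\partial D$ is analytic, $\cG=G\circ J$ extends conformally to a larger disk. Stieltjes inversion gives
\begin{equation}\label{eq:density}
\pi f(J(e^{i\theta}))=\Im\cG(e^{i\theta})=\sum_{n\ge1}g_n\sin n\theta>0,\qquad0<\theta<\pi .
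\end{equation}
In particular, the support of $\mu$ is $[a,b]$. The quotient $\Im\cG(e^{i\theta})/\sin\theta$ is an analytic function of $\cos\theta$, with endpoint values $\cG'(\pm1)>0$. This proves the first two properties.

The function $\Phi(s)=2\int\log|s-s'|\,\mathrm d\mu(s')$ is $C^1$ on $\R$, with $\Phi'=2\Re G$. Its restriction to $[a,b]$ is analytic, and it is concave on each of the two remaining half-lines. The curve $\cG(e^{i\theta})$ runs counterclockwise along the level set $q=1$. So, for $0<\theta<\pi$,
\[
-\frac{\mathrm d}{\mathrm d\theta}\Re\cG(e^{i\theta})=|\cG'(e^{i\theta})|\,\frac{q_y}{|\nabla q|}\ge c\sin\theta
\]
with $c>0$, since $q_y/y$ and $y/\sin\theta$ are bounded below by positive constants on the curve. Therefore $\Phi''>0$ on $[a,b]$. Any smooth, uniformly convex extension $V$ of $\Phi|_{[a,b]}$ satisfies $V\ge\Phi$ on $\R$, and so~\eqref{eq:EL} holds.
\end{proof}

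\subsection{Step 3: A gradient bound for convex ranges}

From here to the end of the section, gradients, Hessians, and Laplacians are taken in $\R^4$.

\begin{lemma}\label{lem:gradient}
If $\mu$ has convex range, then $|\nabla h|\le2h^{3/2}$ in $\Omega$.
\end{lemma}

\begin{proof}
It suffices to treat $\mu^t$, and we drop the superscript. Fix $w_0\in\partial\Omega$. Let $w^*$ be the reflection of the origin in the tangent hyperplane at $w_0$, and put $h^*(w)=|w-w^*|^{-2}$. By convexity, $h^*$ is harmonic in $\Omega$, and $h^*\le r^{-2}=h$ on $\partial\Omega$. Hence
\[
h^*\le h\le r^{-2}\quad\text{in }\overline\Omega,
\]
with equalities at $w_0$. The three functions have the same tangential derivatives at $w_0$, and the normal derivative of $h$ lies between the other two. So $\nabla h(w_0)$ is a convex combination of two vectors of length $2|w_0|^{-3}=2h(w_0)^{3/2}$. This proves the bound on $\partial\Omega$.

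By a theorem of Stein and Weiss~\cite{SW}, $|\nabla h|^{(n-2)/(n-1)}$ is subharmonic whenever $h$ is harmonic in a domain of $\R^n$, $n\ge3$. Thus $|\nabla h|^{2/3}-2^{2/3}h$ is subharmonic in $\Omega$, and the maximum principle finishes the proof.
\end{proof}

Equality holds when $\Omega$ is a half-space.

\subsection{Step 4: A Hessian inequality}

For a positive function $F$, let
\[
M_F=F\,\nabla^2(1/F)=\frac{2\,\nabla F\otimes\nabla F}{F^2}-\frac{\nabla^2F}{F}
=\nabla\log F\otimes\nabla\log F-\nabla^2\log F ,
\]
and put $Q=M_u-M_h$.

\begin{theorem}\label{thm:hessian}
If $\mu$ has convex range, then $Q\succ0$ in $\Omega\setminus\{0\}$.
\end{theorem}

The core of the proof is that $Q$ cannot degenerate while it is semidefinite.

\begin{lemma}\label{lem:touch}
If $\mu$ has convex range and $Q\succeq0$ in $\Omega\setminus\{0\}$, then $Q\succ0$ there.
\end{lemma}

\begin{proof}
Suppose that $Q(w_0)e=0$ for a unit vector $e$. Replacing $u$ and $h$ by $c^2u(c\,\cdot)$ and $c^2h(c\,\cdot)$, which corresponds to dilating $\mu$, we may assume that $|w_0|=1$. Put
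\[
u_0=u+h=r^{-2},\qquad L=\log(h/u),\qquad\beta=q-p .
\]
Then
\begin{equation}\label{eq:logs}
\nabla q=pq\,\nabla L,\qquad\nabla\log h=-\frac{2w}{r^2}+p\,\nabla L,\qquad\nabla\log u=-\frac{2w}{r^2}-q\,\nabla L ,
\end{equation}
and therefore
\begin{equation}\label{eq:QL}
Q=\nabla^2L+\frac2{r^2}\big(w\otimes\nabla L+\nabla L\otimes w\big)+\beta\,\nabla L\otimes\nabla L .
\end{equation}
We test $Q$ on the vector field $X(w)=e+\kappa(w-w_0)$, where the constant $\kappa$ is chosen below. The function
\[
\Theta=\frac{uh}{u_0}\,Q(X,X)
\]
is nonnegative and vanishes at $w_0$. We obtain a contradiction by showing that $\Delta\Theta(w_0)<0$.

\emph{An identity for $\Delta\Theta$.}
If $F$ is positive and harmonic, then $X\cdot\nabla F$ is harmonic, and so is
\[
\nabla^2F(X,X)=(X\cdot\nabla)^2F-\kappa\,X\cdot\nabla F .
\]
Let $\sigma_F=X\cdot\nabla\log F$ and $m_F=M_F(X,X)$, so that $Fm_F=2F\sigma_F^2-\nabla^2F(X,X)$. Since $F$ and $F\sigma_F$ are harmonic,
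\begin{equation}\label{eq:mF}
\Delta(Fm_F)=4F\,|\nabla\sigma_F|^2 .
\end{equation}
Let $\alpha=\sigma_h-\sigma_u=X\cdot\nabla L$. From $u+h=u_0$ we get $p\sigma_u+q\sigma_h=\sigma_{u_0}$, and then
\[
\sigma_u+\sigma_h=2\sigma_{u_0}-\beta\alpha,\qquad
N:=pm_u+qm_h=m_{u_0}+2pq\,\alpha^2 .
\]
Moreover, $um_u=uN+\Theta$ and $hm_h=hN-\Theta$. By~\eqref{eq:mF},
\begin{align*}
\Delta\Theta/u&=4|\nabla\sigma_u|^2-\Delta N-2\nabla\log u\cdot\nabla N,\\
\Delta\Theta/h&=-4|\nabla\sigma_h|^2+\Delta N+2\nabla\log h\cdot\nabla N .
\end{align*}
Adding the two lines removes $\Delta N$:
\begin{equation}\label{eq:Theta}
\Big(\frac1u+\frac1h\Big)\Delta\Theta=2\,\nabla L\cdot\nabla N-4\,\nabla\alpha\cdot\nabla(2\sigma_{u_0}-\beta\alpha).
\end{equation}

\emph{Evaluation at $w_0$.}
All quantities are now evaluated at $w_0$. Write
\[
P=\nabla L,\qquad\rho=P\cdot w_0,\qquad\gamma=e\cdot w_0,
\]
and note that $\alpha=P\cdot e$ does not depend on $\kappa$. By~\eqref{eq:QL}, the equation $Qe=0$ reads
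\[
(\nabla^2L)e=-2\alpha w_0-(2\gamma+\beta\alpha)P .
\]
Choose $\kappa=2\gamma+\beta\alpha$. Then $\nabla\alpha=(\nabla^2L)e+\kappa P=-2\alpha w_0$. The formulas $\sigma_{u_0}=-2X\cdot w/r^2$ and $m_{u_0}=2|X|^2/r^2$ give
\[
\nabla\sigma_{u_0}=-2e-2\beta\alpha w_0,\qquad\nabla m_{u_0}=4\kappa e-4w_0 .
\]
Since $\nabla\beta=2pqP$ and $\nabla(pq)=-\beta pqP$, we find
\begin{align*}
\nabla(2\sigma_{u_0}-\beta\alpha)&=-4e-2\beta\alpha w_0-2pq\,\alpha P,\\
\nabla N&=4\kappa e-4w_0-2\beta pq\,\alpha^2P-8pq\,\alpha^2w_0 .
\end{align*}
Substitution in~\eqref{eq:Theta} yields
\begin{equation}\label{eq:final}
\Big(\frac1u+\frac1h\Big)\Delta\Theta=-8\big(\rho+2\gamma\alpha+\beta\alpha^2\big)-4pq\,\alpha^2\big(8\rho+\beta|P|^2\big).
\end{equation}

\emph{The sign.}
At $w_0$ we have $h=q$. By~\eqref{eq:logs}, Lemma~\ref{lem:gradient} says that
\begin{equation}\label{eq:ball}
|pP-2w_0|\le2\sqrt q .
\end{equation}
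Squaring gives $p|P|^2\le4(\rho-1)$. Hence $\rho\ge1$, so $P\ne0$, and so $\rho>1$. As $2p+\beta=1$, we also get
\[
8\rho+\beta|P|^2\ge8+|P|^2>0 .
\]
The component of~\eqref{eq:ball} along $e$ gives $|p\alpha-2\gamma|\le2\sqrt q$, and thus $2\gamma\alpha\ge p\alpha^2-2\sqrt q\,|\alpha|$. As $p+\beta=q$,
\[
\rho+2\gamma\alpha+\beta\alpha^2\ge\rho-1+\big(1-\sqrt q\,|\alpha|\big)^2>0 .
\]
So~\eqref{eq:final} is negative, which is impossible at a minimum of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
We first prove that $Q^t\succ0$ for $0\le t<1$. For $t=0$ the solid is a ball and $h^0$ is a positive constant $c$. Then $M_{h^0}=0$, and $1/u^0=\sum_{n\ge1}c^{n-1}r^{2n}$ has a positive definite Hessian.

Suppose that the assertion fails for some $t<1$, and let $t_*$ be the infimum of such parameters. There are $t_n\to t_*$, points $w_n\in\Omega^{t_n}\setminus\{0\}$, and unit vectors $e_n$ such that $Q^{t_n}(e_n,e_n)\le0$ at $w_n$. Passing to a subsequence, we may assume that $w_n\to w_*\in\overline{\Omega^{t_*}}$ and $e_n\to e$.

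We have $w_*\neq0$. Indeed, $1/u=r^2/(1-r^2h)$ is smooth at the origin, so $Q/u=\nabla^2(1/u)-M_h/u$ is jointly continuous in $(t,w)$ there and equals $2I$ at $w=0$.

We also have $w_*\notin\partial\Omega^{t_*}$. Otherwise $u^{t_n}(w_n)\to0$ in the inequality
\[
0\ge u\,Q(e_n,e_n)=\frac{2(e_n\cdot\nabla u)^2}{u}-\nabla^2u(e_n,e_n)-u\,M_h(e_n,e_n).
\]
The last two terms stay bounded, so at $w_*$ we would get $e\cdot\nabla u^{t_*}=0$ and $\nabla^2u^{t_*}(e,e)\ge0$. But $\nabla u^{t_*}\neq0$ on the boundary by Hopf's lemma, and the principal curvatures are positive. Hence $\nabla^2u^{t_*}(e,e)<0$ for every unit tangent vector $e$.

So $w_*$ is an interior point other than $0$, at which $Q^{t_*}$ is not positive definite. In particular, $t_*>0$. Letting $t$ increase to $t_*$ shows that $Q^{t_*}\succeq0$, contrary to Lemma~\ref{lem:touch}.

Thus $Q^t\succ0$ for all $t<1$. In the limit $Q\succeq0$, and Lemma~\ref{lem:touch} gives $Q\succ0$.
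\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:vertical} applies. Near $\partial D$, the range $D$ of the sum is the set where
\[
u:=r^{-2}-h_1-h_2=u_1-h_2=u_2-h_1
\]
is positive, and $\nabla u\ne0$ on $\partial D$. Fix a point of $\partial D$ and a unit tangent vector $e$. At this point $u_1=h_2$ and $\partial_eu_1=\partial_eh_2$, and the same holds for $u_2$ and $h_1$. Therefore
\[
(M_{u_1}-M_{h_2})(e,e)=-\frac{\nabla^2u(e,e)}{u_1},\qquad
(M_{u_2}-M_{h_1})(e,e)=-\frac{\nabla^2u(e,e)}{u_2}.
\]
Adding and regrouping, we obtain from Theorem~\ref{thm:hessian}
\[
-\Big(\frac1{u_1}+\frac1{u_2}\Big)\nabla^2u(e,e)=Q_1(e,e)+Q_2(e,e)>0 .
\]
The curvature $-\nabla^2u(e,e)/|\nabla u|$ of the Jordan curve $\partial D$ is thus positive, and $D$ is convex. The upper half of $\partial D$ has exactly one point with a horizontal tangent. By~\eqref{eq:density}, this point gives the only zero of $f'$ in $(a,b)$.
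\end{proof}

\section{Failure of convexity under free multiplicative convolution}\label{sec:mult}

For measures supported in $(0,\infty)$, the multiplicative algorithm of~\cite{CY} replaces $G$ by
\[
T(z)=\int\frac{s}{z-s}\,\mathrm d\mu(s).
\]
The S-transform $S(w)=(1+w)/(w\,T^{-1}(w))$ is multiplicative under $\boxtimes$~\cite{MS}. We say that $\mu$ has \emph{convex T-range} if $T$ maps $\widehat\CC\setminus[a,b]$ injectively onto a convex domain.

\begin{proposition}\label{prop:mult}
There are two measures with compact support in $(0,\infty)$ and convex T-range whose free multiplicative convolution does not have convex T-range.
\end{proposition}

\begin{proof}
For $n\ge1$ let
\[
\tau_n(w)=\frac{1+w}{w}\Big(\frac{w+2}{w+5}\Big)^n .
\]
With $\zeta=(w-1)+6/(w-1)$ we have $\tau_1=(\zeta+5)/(\zeta+7)$. Since $2\sqrt6<5$, the function $\tau_1$ maps the disk $|w-1|<\sqrt6$ conformally onto the complement of a compact interval in $(0,\infty)$. It exchanges the half-planes and sends $0$ to $\infty$. Its inverse is therefore $\int(z-s)^{-1}\mathrm d\nu(s)$ for a positive measure $\nu$ on that interval. Because $\tau_1(-1)=0$, the measure $\mathrm d\mu=\mathrm d\nu/s$ has mass one. Its T-transform is $\tau_1^{-1}$, so its T-range is a disk.

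If the proposition were false, every power $\mu^{\boxtimes n}$ would have a convex T-range $E_n$. By analytic continuation, the inverse T-transform on $E_n$ is $\tau_n$. The domain $E_n$ contains $(-1,0)$, which is the image of the negative half-line. The function $\tau_n$ is nonreal on $E_n\setminus\R$ and real on $\partial E_n$. So the height $y_n(x)$ of $E_n$ above $x\in(-1,0)$ is the least $y>0$ for which $\tau_n(x+iy)$ is real. As $n\to\infty$,
\[
\arg\frac{\tau_n(x+i\eta/n)}{\tau_n(x)}\longrightarrow\frac{3\eta}{(x+2)(x+5)}
\]
in $C^1$ on bounded intervals of $\eta$. Hence $n\,y_n(x)\to\frac\pi3(x+2)(x+5)$. This limit is strictly convex, whereas the convexity of $E_n$ makes every $y_n$ concave. This is a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:basic}
The standard semicircle law, the Marchenko--Pastur law with parameter $\lambda\in(0,1]$, and the uniform law on $[-1,1]$ have
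\[
\cG(v)=v,\qquad\cG(v)=\frac{v}{\sqrt\lambda\,(1+\sqrt\lambda\,v)},\qquad\cG(v)=\log\frac{1+v}{1-v},
\]
respectively. Their ranges are a disk, a disk or half-plane, and a strip. An invertible affine change of the random variable only rescales or reflects the range.
\end{example}

Theorem~\ref{thm:main} can be iterated, which gives the following statement.

\begin{corollary}
Let $n\ge2$, and let each of $\mu_1,\dots,\mu_n$ be an invertible affine image of a law in Example~\ref{ex:basic}. Then $\mu_1\boxplus\dots\boxplus\mu_n$ has convex range and a unimodal density.
\end{corollary}

This includes the free sum of a uniform and a Marchenko--Pastur law computed in~\cite[Example~6.3]{CY}. The first summand there is not freely infinitely divisible, and the second is not symmetric.

\begin{example}
For the Marchenko--Pastur law with $\lambda=1$ and its reflection, $q_1=r^2/|1-w|^2$ and $q_2=r^2/|1+w|^2$. By~\eqref{eq:range}, the two half-planes combine into the convex oval
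\[
(x^2+y^2)^2+4x^2<1 .
\]
\end{example}

\begin{example}
The arcsine law on $[-2,2]$ has $\cG(v)=v/(1-v^2)$. Its range is the plane with two vertical slits, so it is vertically convex but not convex. The free sum of two copies is the Kesten--McKay law with density $2\sqrt{12-s^2}/(\pi(16-s^2))$, which has two modes. Thus the hypothesis of Theorem~\ref{thm:vertical} alone does not give unimodality.
\end{example}

\section{Conclusions}\label{sec:concl}

For compactly supported measures, free additive convolution preserves both convexity and vertical convexity of the range of the Cauchy transform. In either class the output is invertible, has square-root edges, and has a geometrically convergent series. These are the properties that the reconstruction step of~\cite{CY} relies on, and they persist under repeated convolution within the class.

We leave two questions open. The first is whether free multiplicative convolution preserves vertical convexity of the T-range, which Proposition~\ref{prop:mult} does not exclude. The second is whether Theorem~\ref{thm:hessian} has a quantitative form that bounds the curvature of the output from below in terms of the variances of the inputs.

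\appendix

\section{Proofs of the results in Section~\ref{sec:prelim}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $w\in D\setminus\{0\}$ and $z=K(w)$. Then
\[
\frac1u=\int\frac{\mathrm d\mu(s)}{|z-s|^2}>|G(z)|^2=r^2,
\]
where the inequality is strict because $\mu$ is not a point mass. Also, $h(0)=R'(0)$ is the variance of $\mu$. This proves (i).

For real $w$, the Nevanlinna representation of $1/G$ gives
\[
\frac1p=\Big(\frac1G\Big)'(z)=1+\int\frac{\mathrm d\nu(s)}{(z-s)^2}
\]
for a nonzero positive measure $\nu$ on $[a,b]$. As $|x|$ increases, $z=K(x)$ moves towards $[a,b]$ with nonzero speed. Hence $xp_x<0$, and (ii) follows from $q=1-p$ and $u=p/x^2$.

For (iii), note that $|K'|^2=|\nabla(yu)|^2=y^2u_x^2+(u-y^2k)^2$. Lagrange's identity for the functions $1/(z-s)$ and $1/(\bar z-s)$ gives
\[
\frac1{u^2}-\frac1{|K'|^2}=2(\Im z)^2\,I,\qquad
I=\iint\frac{(s-s')^2\,\mathrm d\mu(s)\,\mathrm d\mu(s')}{|z-s|^4\,|z-s'|^4}>0 .
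\]
Since $\Im z=-yu$, for $y\neq0$ we obtain
\[
u_x^2+k(y^2k-2u)=\frac{|K'|^2-u^2}{y^2}=2u^4|K'|^2I .
\]
By continuity, the two outer expressions also agree for $y=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
We may assume that $[a,b]=[-2,2]$, so that $J(v)=v+1/v$. Let $\Phi(z)=2\int\log|z-s|\,\mathrm d\mu(s)$.

Suppose that $\mu$ is the equilibrium measure of a convex potential $V$. By~\eqref{eq:EL}, $V$ is finite, and hence continuous, on $[-2,2]$. Also, $\Phi$ is bounded below on this interval, and therefore on $\CC$. So $\Phi(J(v))+2\log|v|$ is a bounded harmonic function in $\DD$, with boundary values $V(2\cos\theta)-c$ almost everywhere. Write it as $\Re A$ with $A$ holomorphic. Differentiation gives
\begin{equation}\label{eq:GA}
\cG(v)=\frac{v}{1-v^2}\Big(1-\frac12vA'(v)\Big).
\end{equation}
Put $B(v)=(1/v-v)^2\,v\cG'(v)$. We claim that
\begin{equation}\label{eq:B}
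\Im B\le\Im(v+1/v)<0\quad\text{in }\DD^+ .
\end{equation}
To see this, first define $A$, $\cG$, and $B$ by the same boundary values and formulas with $V$ replaced by a polynomial that is convex on $[-2,2]$. Then $B-v-1/v$ is a real polynomial, and~\eqref{eq:GA} gives $\Re\cG(e^{i\theta})=V'(2\cos\theta)/2$. Hence
\[
\Im B(e^{i\theta})=-4\sin^3\theta\;V''(2\cos\theta)\le0,\qquad0<\theta<\pi,
\]
and~\eqref{eq:B} follows from the maximum principle in $\DD^+$. The general case follows because $V$ is the uniform limit on $[-2,2]$ of its Bernstein polynomials, which are convex there.

Now $\arg(v\cG')=\arg B-2\arg(1/v-v)$, with both arguments on the right in $(-\pi,0)$, is a bounded harmonic function in $\DD^+$. Since $\cG'>0$ on $(-1,1)$, it equals $0$ on $(0,1)$ and $\pi$ on $(-1,0)$. Its cluster values on the open semicircle lie in $[0,\pi]$. So it takes its values in $[0,\pi]$, and Theorem~\ref{thm:classical}(ii) shows that $\mu$ has vertically convex range.

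Conversely, suppose that $\mu$ has vertically convex range. For the measures $\mu^t$ of Section~\ref{sec:four}, the function $(\Phi^t)'(2\cos\theta)=2\Re\cG^t(e^{i\theta})$ is nonincreasing on $(0,\pi)$ by Theorem~\ref{thm:classical}(ii). Thus $\Phi^t$ is convex on $(-2,2)$. As $t\to1$, we have $\mu^t\to\mu$ weakly, so $\Phi^t\to\Phi$ as distributions on $\R$. Hence $\Phi$ agrees almost everywhere on $(-2,2)$ with a convex function $V$. This function is bounded above and so extends continuously to $[-2,2]$.

The Poisson integral of $\Phi|_\R$ is $\Phi(s+i\eta)$, which decreases to $\Phi(s)$ as $\eta\downarrow0$. Therefore $\Phi=V$ at every point of $(-2,2)$, and $\Phi\ge V$ at $\pm2$ by upper semicontinuity. In particular, $\mu$ has finite energy. Setting $V=+\infty$ outside $[-2,2]$, we obtain a convex potential for which $\mu$ satisfies~\eqref{eq:EL}.
\end{proof}

\end{document}
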